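# When $n^{2/3}$ Is Optimal: A Note on the Forward-Backward Gap in Fully Non-convex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an average of $n$ functions, each $L$-smooth, plus a $\delta$-weakly convex regularizer. The regularizer is accessible only through a proximal oracle for convex subproblems, and stationarity is measured by the forward-backward gap. For small $\epsilon$ and unrestricted dimension, we determine the optimal stochastic first-order oracle (*SFO*) complexity over randomized algorithms, for every step size $\gamma\le\min\{1/\delta,1/(4L)\}$. At $\gamma=1/\delta$ it is $\Theta(n+n^{2/3}L^{2/3}\delta^{1/3}\Delta/\epsilon)$, where $\Delta$ is the initial suboptimality. The loopless SVRG method SMART+ attains this bound, and the $\sqrt n$ rate of recursive gradient estimators is impossible. The exponent $2/3$ is also optimal for the function value under the proximal Polyak-Łojasiewicz inequality with a large condition number. In the online setting at the same step size, the complexity is of order $\epsilon^{-2}$, so variance reduction gives no gain.

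## 1 Introduction

The subject of this note is the problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+g(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),$$

where every $f_i$ has an $L$-Lipschitz gradient and $g$ is $\delta$-weakly convex. Both terms may be non-convex, and $g$ may be non-smooth.

The note [1] calls this problem fully non-convex. Building on SMART [2] and ProxSVRG [3], it proposes a loopless method, SMART+, with step size $\gamma=\min\{1/\delta,1/(12L)\}$. Its analysis aims at *SFO* complexities $\mathcal O(n+n^{2/3}/\epsilon)$ offline and $\mathcal O(\epsilon^{-5/3})$ online. Its Theorem 1 also announces $\sqrt n$ in place of $n^{2/3}$, although the proof needs batch size $n^{2/3}$. We ask how far these rates can be improved.

One line of later research suggests that $n^{2/3}$ is only a weakness of SVRG. Recursive estimators reach $\mathcal O(n+\sqrt n/\epsilon)$ offline and $\mathcal O(\epsilon^{-3/2})$ online when $g$ is zero or convex [4, 5, 6]. Xu, Jin and Yang [7] reach the same rates for non-convex $g$, with stationarity measured by the squared distance from $0$ to the subdifferential. Nguyen et al. [8] obtain the $\sqrt n$ rate for a gap function in difference-of-convex programming, with constants that require a strongly convex subproblem.

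A second line concerns lower bounds, which stop at the same rates. The bound $\Omega(n+\sqrt n/\epsilon)$ was proved under mean-squared smoothness in [4, 9]. Peng, Tang and Jia [10] recently proved it for individually smooth components and all randomized algorithms, together with $\Omega(\sqrt n\,\kappa\log(1/\epsilon))$ under the Polyak-Łojasiewicz (PL) inequality. Online, Arjevani et al. [11] proved $\Omega(\epsilon^{-3/2})$ under mean-squared smoothness. All of these take $g=0$.

We show that a non-convex regularizer can make the problem strictly harder. Our measure is the forward-backward gap $\mathcal D$, the normalized decrease predicted by one exact proximal gradient step. It comes from the forward-backward envelope [12, 13], defines the proximal PL inequality [14], and is used for stochastic methods in [15]. The complexity depends on the margin $\eta=1-\gamma\delta$ by which the proximal subproblem is strongly convex. We distinguish three cases.

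1. $\eta\ge1/2$. This includes convex $g$.
2. $0<\eta<1/2$.
3. $\eta=0$, that is, $\gamma=1/\delta$. This is the step size in the theorems of [1] whenever $\delta\ge12L$.

The table gives the optimal complexities for small $\epsilon$, in the oracle model of Section 2. Here $\sigma^2$ bounds the gradient variance.

| Case | Offline | Online |
|---|---|---|
| (1) | $\Theta\left(n+\frac{\sqrt nL\Delta}{\epsilon}\right)$ | $\Theta\left(\frac{\sigma^2}{\epsilon}+\frac{\sigma L\Delta}{\epsilon^{3/2}}\right)$ |
| (2) | $\Theta\left(n+\min\left\{\frac{\sqrt nL}{\sqrt\eta},\frac{(nL)^{2/3}}{\gamma^{1/3}}\right\}\frac\Delta\epsilon\right)$ | $\Theta\left(\min\left\{\frac{\sigma^2}{\eta\epsilon}+\frac{\sigma L\Delta}{\eta\epsilon^{3/2}},\frac{\sigma^2\Delta}{\gamma\epsilon^2}\right\}\right)$ |
| (3) | $\Theta\left(n+\frac{n^{2/3}L^{2/3}\delta^{1/3}\Delta}{\epsilon}\right)$ | $\Theta\left(\frac{\sigma^2\delta\Delta}{\epsilon^2}\right)$ |

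Row (1) has the familiar rates. The main contribution is the lower bounds in rows (2) and (3), and their analogue for the function value under the proximal PL inequality. In row (3), the offline exponent of [1] cannot be improved, and its online rate cannot be attained for $\mathcal D$. The upper bounds adapt the analyses of [1, 5].

Two restrictions matter. The lower bounds concern $\mathcal D$ and the function value, and we do not claim them for the gradient mapping. They also treat $g$ as a black box whose proximal map is available only for steps up to $1/\delta$. Remark 1 shows that larger steps restore the $\sqrt n$ rate.

Section 2 fixes the model, and Section 3 describes the algorithms and the hard instance. Sections 4 and 5 treat the offline and online problems. Section 6 concludes.

## 2 Preliminaries

**Assumption 1.** The following hold throughout.

- Each $\nabla f_i$ is $L$-Lipschitz.
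- The function $g$ is proper and lower semi-continuous, and $g+\frac\delta2\|\cdot\|^2$ is convex.
- $F(0)-F^*\le\Delta$, where $F^*=\inf F$.
- The step size satisfies $0<\gamma\le\min\{1/\delta,1/(4L)\}$.

We write $\ell=\gamma L\in(0,1/4]$ and $\eta=1-\gamma\delta\in[0,1]$, and read $1/0$ as $+\infty$. The letter $C$ denotes universal constants, and the constants in $\mathcal O,\Omega,\Theta$ are universal too.

**Definition 1.** (*Oracles*) An *SFO* call $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. A proximal oracle (*PO*) call $(\lambda,w)$, with $\lambda>0$ and $\lambda\delta\le1$, returns a minimizer $y$ of $g(y)+\frac1{2\lambda}\|y-w\|^2$, if one exists, together with $g(y)$.

Thus the *PO* solves the proximal problems that Assumption 1 guarantees to be convex. For $\lambda=\gamma$ a minimizer exists, because $g\ge F^*-f$ and $\gamma L<1$.

**Definition 2.** (*Forward-Backward Gap*) For $x\in\operatorname{dom}g$ and $v\in\mathbb R^d$, let

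$$\Gamma(x,v)=\max_y\Big\{g(x)-g(y)-\langle v,y-x\rangle-\frac1{2\gamma}\|y-x\|^2\Big\},\qquad \mathcal D(x)=\frac2\gamma\,\Gamma(x,\nabla f(x)).$$

Outside $\operatorname{dom}g$ we set $\mathcal D=+\infty$.

For $g=0$ we have $\mathcal D=\|\nabla f\|^2$. The maximand is $(\eta/\gamma)$-strongly concave and vanishes at $y=x$. Hence the gradient mapping $\mathcal G_\gamma(x)=\gamma^{-1}(x-\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x)))$ satisfies

$$\mathcal D(x)\ge\eta\,\|\mathcal G_\gamma(x)\|^2 .$$

Section 4.4.1 of [1] uses this inequality without the factor $\eta$, which is justified for convex $g$. Working with $\mathcal D$ itself avoids that step.

**Definition 3.** (*Proximal PL Inequality* [14]) The problem has condition number $\kappa=1/(\gamma\mu)$ if $\mathcal D(x)\ge2\mu(F(x)-F^*)$ for all $x$.

**Definition 4.** (*SFO Complexity*) An algorithm knows the dimension and the problem parameters. It chooses its calls and its output $\hat x$ as measurable functions of a random seed and earlier answers. It makes at most $M$ calls in total, where $M$ is any finite number independent of $d$. Its cost is its worst-case expected number of *SFO* calls, over all dimensions and instances. The *SFO* complexity of a task is the infimum of the costs of the algorithms that solve it on every instance.

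In particular, *PO* calls are not charged. The dimension of our hard instances grows only logarithmically with $M$.

## 3 The Algorithms and the Hard Instance

### 3.1 Algorithms

For a real $b>0$ we define an estimator $\mathrm{MB}_b(x,y)$. If $b\ge1$, it averages $\nabla f_i(x)-\nabla f_i(y)$ over $\lceil b\rceil$ independent uniform indices. If $b<1$, it equals $b^{-1}(\nabla f_i(x)-\nabla f_i(y))$ for one uniform index with probability $b$, and is zero otherwise. Its mean is $\nabla f(x)-\nabla f(y)$, its variance is at most $L^2\|x-y\|^2/b$, and its expected cost is at most $4b$.

**Algorithm 1**

**Require:** $b>0$, $q\in(0,1]$, $N\ge1$, $x_0=0$, and option (S) or (P).

For $k=0,\dots,N-1$:

1. If $k=0$, or with probability $q$ when $k\ge1$, set $\tilde x_k=x_k$ and $v_k=\nabla f(x_k)$.
2. Otherwise set $\tilde x_k=\tilde x_{k-1}$ and
   - (S) $v_k=\nabla f(\tilde x_k)+\mathrm{MB}_b(x_k,\tilde x_k)$, or
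   - (P) $v_k=v_{k-1}+\mathrm{MB}_b(x_k,x_{k-1})$.
3. Take $x_{k+1}\in\operatorname{prox}_{\gamma g}(x_k-\gamma v_k)$.

**Return** a uniformly random point of $x_0,\dots,x_{N-1}$, or $x_N$ in the PL case.

Option (S) is SMART+ [1], and option (P) is proximal PAGE [5].

### 3.2 Hard Instance

We build the instance for $\gamma=1$. Its parameters are an integer $T\ge1$ and real numbers

$$W\ge1,\qquad R\ge W^2,\qquad S\ge R\sqrt n,\qquad \theta\in(0,1].$$

We always require that $W=1$ or $\eta W^2<1$. When $T\ge2$ we take $S=R\sqrt n$. Put $r_j=\theta^{j-1}$ and $\Sigma=\sum_{j=1}^Tr_j^2$.

**One coordinate.** Let $I=[-1/W,3R]$. Let $h(u)=\max\{u-1/W,0\}$ for $u\le W+2$, and $h(u)=1$ for $u>W+2$. Define

$$\phi(t)=\begin{cases}-(1-W^{-2})\int_0^th(u)\,du,&t\in I,\\ +\infty,&t\notin I,\end{cases}\qquad\qquad \chi(t)=\frac{32S}{W}\sin\frac{t+1}{4S}.$$

The function $\phi$ vanishes on $[-1/W,1/W]$. It is $(1-W^{-2})$-weakly convex because $u-h(u)$ is nondecreasing. On $I$ the argument of the sine lies in $[0,1]$, so

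$$0\le\chi\le32R,\qquad 4/W\le\chi'\le8/W. \tag{1}$$

**The chain.** Fix a nondecreasing $C^\infty$ function $\psi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $z\in\mathbb R^{T\times n}$ write $t_{ji}=z_{ji}/r_j$, and call the coordinates with first index $j$ *stage $j$*. Set

$$m_j=\frac1n\sum_{i=1}^n\psi(t_{ji}/R),\qquad A_1=1,\qquad A_j=\psi(4m_{j-1})\quad(j\ge2),$$

$$\hat f_i(z)=-n\sum_{j=1}^Tr_j^2A_j\,\chi(t_{ji}),\qquad \hat g(z)=\sum_{j=1}^Tr_j^2\sum_{i=1}^n\phi(t_{ji}),\qquad \hat f=\frac1n\sum_{i=1}^n\hat f_i .$$

**The embedding.** Let $P=6WST$. Fix a smooth nondecreasing $1$-Lipschitz function $\xi$ that is the identity on $[0,1]$ and is constant on $[2,\infty)$. Put $\pi(x)=P\,\xi(\|x\|/P)\,x/\|x\|$, with $\pi(0)=0$. Then $\pi(x)=x$ and $D\pi(x)=\mathrm{Id}$ when $\|x\|\le P$. Everywhere, $\|\pi\|\le2P$, $\|D\pi\|\le1$ and $\|D^2\pi\|\le C/P$.

For a matrix $U$ with $nT$ orthonormal columns $u_{ji}\in\mathbb R^d$, the instance is

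$$f_i(x)=\hat f_i(U^\top\pi(x)),\qquad g(x)=\begin{cases}\hat g(U^\top x),&\|x\|\le P,\\+\infty,&\|x\|>P.\end{cases}$$

The idea is as follows. Only component $i$ pushes on coordinate $(j,i)$, so each stage takes $\Omega(n)$ calls. After averaging, the push is only of order $1/W$. However, $\phi$ almost cancels the proximal quadratic over a length $W$, so this weak push creates a gap of order one per coordinate.

Crossing a stage lowers the objective by order $R\ge W^2$ per coordinate, and smoothness will require $R\gtrsim\sqrt n/(\ell W)$. For constant $\ell$ the two constraints balance at $W\approx n^{1/6}$ and $R\approx n^{1/3}$. This gives $n/R\approx n^{2/3}$ calls per unit of decrease.

Hiding a chain by a random rotation and a bounded radial map is due to [16, 17]. Geometric scales for PL lower bounds appear in [18, 19, 10], and stages costing $\Omega(n)$ calls each are also used in [10]. The new ingredient is the regularizer $\phi$ and the resulting balance between $W$ and $R$.

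## 4 Complexity Results

**Theorem 1.** (*Offline Complexity*) Let $n\ge1$, let Assumption 1 hold, and put

$$b_*=\min\Big\{(n\ell)^{2/3},\ \ell\sqrt{n/\eta}\Big\}.$$

There is a universal constant $C$ for which the following hold.

- **Stationarity.** If $\Delta\ge C\gamma\epsilon$, the *SFO* complexity of achieving $\mathbb E\,\mathcal D(\hat x)\le\epsilon$ is
$$\Theta\Big(n+b_*\frac{\Delta}{\gamma\epsilon}\Big).$$

- **Function Value.** Restrict to problems with condition number $\kappa$, where $\kappa\ge Cn/b_*$. If $\Delta\ge C\epsilon$, the *SFO* complexity of achieving $\mathbb EF(\hat x)-F^*\le\epsilon$ is
$$\Theta\Big(b_*\,\kappa\log\frac\Delta\epsilon\Big).$$

SMART+ attains both bounds when $\eta\le(\ell^2/n)^{1/3}$, and proximal PAGE attains them otherwise.

### 4.1 Outline of Proofs

The upper bounds rest on one lemma. Write $e_k=v_k-\nabla f(x_k)$ and $Y_k=\mathbb E\|x_{k+1}-x_k\|^2$.

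**Lemma 1.** (*One Step*) If $x_{k+1}\in\operatorname{prox}_{\gamma g}(x_k-\gamma v_k)$, then

$$\mathbb EF(x_{k+1})\le\mathbb EF(x_k)-\frac\gamma4\mathbb E\,\mathcal D(x_k)-\frac{Y_k}{4\gamma}+\alpha\gamma\,\mathbb E\|e_k\|^2 .$$

One may take $\alpha=2$ if $\mathbb E[v_k\mid x_k]=\nabla f(x_k)$. For arbitrary $v_k$ and $\eta>0$, one may take $\alpha=3/\eta$.

The lower bounds rest on three lemmas about the hard instance. For $x\in\operatorname{dom}g$, let $t_{ji}=\langle u_{ji},x\rangle/r_j$. We call stage $j$ *unfinished* at $x$ if $|t_{ji}|<1/W$ for more than $7n/8$ indices $i$.

**Lemma 2.** (*Regularity*) There is a universal $C_0\ge16$ such that each $\nabla f_i$ is Lipschitz with constant $C_0n/(WS)$. The regularizer is $(1-\eta)$-weakly convex, and every permitted proximal problem is strongly convex. If $T=1$, then $\|\nabla f_i-\nabla f\|\le C_0n/W$ everywhere.

**Lemma 3.** (*Landscape*) For every $x\in\operatorname{dom}g$:

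- (a) $F(x)-F^*\le40Rn\Sigma$.
- (b) $F(x)-F^*\le80R\Sigma\,\mathcal D(x)$.
- (c) If stage $T$ is unfinished, then $\mathcal D(x)\ge nr_T^2/2$.
- (d) $F(x)-F^*\ge\frac{nR}2\sum_j r_j^2$, where the sum is over the unfinished stages.

**Lemma 4.** (*Hiding*) Let $1\le j_0\le T$ and $\rho=r_T/W$, and suppose

$$d\ge nT+8(P/\rho)^2\log\big(8nT(M+1)\big).$$

Suppose an algorithm makes at most $nj_0/32$ *SFO* calls in expectation for every $U$. Then there is a $U$ for which, with probability at least $1/2$, either $\hat x\notin\operatorname{dom}g$ or all of the stages $j_0,\dots,T$ are unfinished at $\hat x$.

### 4.2 Proof of the Upper Bounds

In option (S), put $V_k=\frac{L^2}b\mathbb E\|x_k-\tilde x_k\|^2$. The estimator is conditionally unbiased and $\mathbb E\|e_k\|^2\le V_k$. Young's inequality gives

$$V_{k+1}\le(1-q)\Big[\Big(1+\frac q2\Big)V_k+\Big(1+\frac2q\Big)\frac{L^2}bY_k\Big].$$

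In option (P), put $V_k=\mathbb E\|e_k\|^2$. The new minibatch error is conditionally centered, so $V_{k+1}\le(1-q)V_k+\frac{L^2}bY_k$. In both cases

$$V_{k+1}\le\Big(1-\frac q2\Big)V_k+\beta Y_k+q\nu,\qquad V_0\le\nu, \tag{2}$$

with $\beta=2L^2/(qb)$ for (S) and $\beta=L^2/b$ for (P). Here $\nu=0$; we keep it for Section 5.

Let $X_k=\mathbb EF(x_k)-F^*+4\alpha\gamma V_k/q$. If $16\alpha\beta\gamma^2\le q$, then Lemma 1 and (2) give

$$X_{k+1}\le X_k-\frac\gamma4\mathbb E\,\mathcal D(x_k)-\alpha\gamma V_k+4\alpha\gamma\nu. \tag{3}$$

With $q=b/n$, the condition holds for (S) when $b=4(n\ell)^{2/3}$, and for (P) when $b=7\ell\sqrt{n/\eta}$. Use the option that corresponds to the minimum in $b_*$. If its $b$ exceeds $n$, take $q=1$ instead. Then all gradients are exact, and (3) holds with $V_k=0$. The expected cost is at most $n+5bN$ in every case.

Summing (3) gives $\mathbb E\,\mathcal D(\hat x)\le4\Delta/(\gamma N)$, which proves the first upper bound.

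Under the PL inequality, (3) gives $X_{k+1}\le(1-\min\{\frac1{2\kappa},\frac q4\})X_k$. So $N=\lceil(2\kappa+4/q)\log(\Delta/\epsilon)\rceil$ steps suffice. Their cost is $\mathcal O((n+b_*\kappa)\log(\Delta/\epsilon))$, and $n=\mathcal O(b_*\kappa)$ by hypothesis. ∎

### 4.3 Proof of the Lower Bounds

**Scaling.** Take an instance with step size $1$, and replace each of its functions $\varphi$ by $(a^2/\gamma)\varphi(\cdot/a)$, where $a>0$. This gives an instance with step size $\gamma$ and equivalent oracles. Values are multiplied by $a^2/\gamma$, while $\mathcal D$ and squared gradients are multiplied by $a^2/\gamma^2$. The numbers $\ell,\eta,\kappa$ do not change. We may therefore assume $\gamma=1$ and fix one of $\epsilon,\Delta$ freely, keeping their ratio.

**Parameters.** Set

$$W=\max\Big\{1,\ \min\Big\{\Big(\frac{\sqrt n}\ell\Big)^{1/3},\frac1{2\sqrt\eta}\Big\}\Big\},\qquad R=\frac{C_0\sqrt n}{\ell W},\qquad S=R\sqrt n. \tag{4}$$

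Then $W=1$ or $\eta W^2\le1/4$. Also $W^3\le\sqrt n/\ell$, so $R\ge W^2$. By Lemma 2 the components are $\ell$-smooth. Finally,

$$\frac nR=\frac{\ell\sqrt n\,W}{C_0}\ge\frac{b_*}{2C_0}. \tag{5}$$

**Stationarity.** Let $K=\Delta/(\gamma\epsilon)\ge200$, and scale so that $\epsilon=n/5$ and $\Delta=Kn/5$. Take $\theta=1$. By Lemma 3(a), the initial gap is at most $\Delta$ whenever $200RT\le K$.

Apply Lemma 4 with $j_0=T$, and then Lemma 3(c). An algorithm of cost at most $nT/32$ has $\mathbb E\,\mathcal D(\hat x)\ge n/4>\epsilon$ for some $U$. So for any choice of parameters that makes the components $\ell$-smooth,

$$200RT\le K\quad\Longrightarrow\quad\text{the complexity is at least }nT/32. \tag{6}$$

First take $W=R=T=1$ and $S=C_0n/\ell$. This gives $\Omega(n)$.

Next take (4) and $T=\lfloor K/(200R)\rfloor$. If $T\ge1$, then (5) and (6) give $\Omega(b_*K)$. If $T=0$, then $b_*K=\mathcal O(n)$ by (5), and the first bound suffices.

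**Function value.** Use (4), and assume $\kappa\ge640C_0n/b_*$ and $\Delta>320^2\epsilon$. By (5), $\tau:=160R/\kappa\le1/2$. Set

$$\theta^2=1-\tau,\qquad j_0=\Big\lfloor\frac{\log(\Delta/\epsilon)}{4\tau}\Big\rfloor\ge1,\qquad T=2j_0 .$$

Since $\Sigma\le1/\tau$, we have $160R\Sigma\le\kappa$. Lemma 3(b) then gives the proximal PL inequality with condition number $\kappa$. Scale so that $\Delta=40Rn\Sigma$, which bounds the initial gap by Lemma 3(a).

We have $\sum_{j>j_0}r_j^2\ge\theta^{2j_0}\Sigma/2$ and $\theta^{2j_0}\ge e^{-2\tau j_0}\ge\sqrt{\epsilon/\Delta}$. By Lemmas 4 and 3(d), an algorithm of cost at most $nj_0/32$ satisfies, for some $U$,

$$\mathbb EF(\hat x)-F^*\ge\frac{nR\Sigma}8\,\theta^{2j_0}\ge\frac{\sqrt{\Delta\epsilon}}{320}>\epsilon .$$

By (5), $nj_0=\Omega(b_*\kappa\log(\Delta/\epsilon))$. ∎

### 4.4 Proofs of Lemmas 1–4

#### 4.4.1 Proof of Lemma 1

Write $x,x^+,v,e$ for $x_k,x_{k+1},v_k,e_k$. The point $x^+$ attains the maximum in $\Gamma(x,v)$. The descent lemma, $\ell\le1/4$ and Young's inequality give

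$$\begin{aligned}F(x^+)&\le F(x)-\Gamma(x,v)-\langle e,x^+-x\rangle-\frac{1-\ell}{2\gamma}\|x^+-x\|^2\\&\le F(x)-\Gamma(x,v)-\frac1{4\gamma}\|x^+-x\|^2+2\gamma\|e\|^2 .\end{aligned}\tag{7}$$

The function $\Gamma(x,\cdot)$ is convex, being a maximum of affine functions. For unbiased $v$, Jensen's inequality gives $\mathbb E[\Gamma(x,v)\mid x]\ge\frac\gamma2\mathcal D(x)$. This proves the case $\alpha=2$.

For general $v$, let $y$ attain the maximum in $\Gamma(x,\nabla f(x))$. Test $\Gamma(x,v)$ at $(x+y)/2$. Strong concavity gives

$$\Gamma(x,v)\ge\frac\gamma4\mathcal D(x)+\frac\eta{8\gamma}\|y-x\|^2-\frac12\|e\|\|y-x\|\ge\frac\gamma4\mathcal D(x)-\frac\gamma{2\eta}\|e\|^2 .$$

Since $2+1/(2\eta)\le3/\eta$, the claim follows. ∎

#### 4.4.2 Proof of Lemma 2

All derivatives here are with respect to $z$, in operator norm. For $k=0,1,2$, the $k$-th derivative of $\chi(t_{ji})$ is bounded by $C(S/W)(Sr_j)^{-k}$.

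Suppose $T\ge2$. The gradient of $m_j$ has $n$ entries of size at most $C/(nRr_j)$. Its Hessian is diagonal, with entries of size at most $C/(nR^2r_j^2)$. Since $S=R\sqrt n$ and $r_{j-1}\ge r_j$, the $k$-th derivative of $A_j$ is bounded by $C(Sr_j)^{-k}$. For $T=1$ this bound is trivial.

Hence the $j$-th summand of $\hat f_i$ has gradient at most $Cn/W$ and Hessian at most $Cn/(WS)$. It involves only stages $j-1$ and $j$. The odd summands therefore involve disjoint sets of variables, and so do the even ones. Thus

$$\|\nabla^2\hat f_i\|\le\frac{Cn}{WS},\qquad\|\nabla\hat f_i\|\le\frac{CTn}W .$$

Composition with $U^\top\pi$ adds at most $(C/P)\sup\|\nabla\hat f_i\|\le Cn/(WS)$ to the Hessian bound. For $T=1$ we have $\|\nabla f_i\|\le8n/W$, which gives the noise bound.

Scaling, summation, the orthonormal embedding and the ball constraint all preserve the weak convexity modulus $1-W^{-2}$ of $\phi$. If $W=1$, then $g$ is convex. Otherwise $1-W^{-2}<1-\eta\le1/\lambda$ for every permitted $\lambda$. Both claims about $g$ follow. ∎

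#### 4.4.3 Proof of Lemma 3

**Step 1: the gap of one coordinate.** Let $\omega(t)=\min\{1,3R-t\}$. We claim that for every $t\in I$ there is an $s\ge0$ with $t+s\in I$ and

$$\phi(t)-\phi(t+s)+\frac4Ws-\frac{1+W^{-2}}2s^2\ge\frac{\omega(t)}2. \tag{8}$$

If $t\le2$, take $s=W$. Then $t+s\le W+2\le3R$, and

$$\int_t^{t+W}h\ge Wt+\frac{W^2}2-1\ge\frac{W^2}2-2 .$$

The left side of (8) is at least $(1-W^{-2})(W^2/2-2)+4-(W^2+1)/2\ge1$.

If $t>2$, take $s=\omega(t)\le1$. Since $h\ge1$ on $[2,\infty)$, the left side is at least $s\,(\frac12-\frac32W^{-2}+\frac4W)\ge s/2$.

**Step 2: the value of one coordinate.** For $t\in I$ and $A\in[0,1]$, define

$$\mathcal E(t,A)=\phi(t)-\phi(3R)+\chi(3R)-A\chi(t).$$

By (1) and the monotonicity of $\phi$,

$$0\le\mathcal E(t,A)\le\frac{(W+2)^2}2+3R+32R\le40R .$$

Also $\mathcal E(t,1)\le(W+10)(3R-t)\le11R(3R-t)$. Together these give $\mathcal E(t,1)\le40R\,\omega(t)$. For $t\le1$,

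$$\mathcal E(t,A)\ge\mathcal E(t,1)\ge\int_2^{3R}\Big(1-W^{-2}+\frac4W\Big)du\ge3R-2\ge R .$$

Every $z\in\operatorname{dom}\hat g$ satisfies $\|z\|\le3R\sqrt{nT}\le P/(2W)$. In particular, the point with all $t_{ji}=3R$ embeds into $\operatorname{dom}g$. At that point every $A_j$ equals $1$. Since $\mathcal E\ge0$, it is a minimizer, and

$$F(x)-F^*=\sum_jr_j^2\sum_i\mathcal E(t_{ji},A_j). \tag{9}$$

This proves (a) and (d).

**Step 3: the full gap.** Write $x=Uz+x_\perp$ with $U^\top x_\perp=0$. Then $\nabla f(x)=U\nabla\hat f(z)$. Each $A_{j+1}$ is nondecreasing in every coordinate, and $\chi\ge0$ on $I$. So (1) gives

$$-\frac{\partial\hat f}{\partial z_{ji}}(z)\ge r_jA_j\chi'(t_{ji})\ge\frac{4r_jA_j}W. \tag{10}$$

Let $J$ be the first stage with $m_J<1/2$, and let $J=T+1$ if there is none. Then $A_j=1$ for all stages $j\le J$. Form $z'$ by adding $r_js_{ji}$ to each coordinate of these stages, where $s_{ji}$ is the shift given by (8) at $t_{ji}$.

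We must keep the test point inside the ball. The function $\varrho(z)=(P^2-\|z\|^2)^{1/2}$ is $(1/W)$-Lipschitz on the ball $\|z\|\le P/(2W)$, and $\|x_\perp\|\le\varrho(z)$. Let $y_\perp$ be the projection of $x_\perp$ onto the centered ball of radius $\varrho(z')$, and put $y=Uz'+y_\perp$. Then $y\in\operatorname{dom}g$ and $\|y_\perp-x_\perp\|\le\|z'-z\|/W$. Hence

$$\|y-x\|^2\le(1+W^{-2})\|z'-z\|^2 .$$

Testing $\Gamma(x,\nabla f(x))$ at $y$ and using (8) and (10), we get

$$\mathcal D(x)\ge\sum_{j\le\min\{J,T\}}r_j^2\sum_i\omega(t_{ji}).$$

If $J\le T$, more than $n/2$ coordinates of stage $J$ have $t_{Ji}<2R$, and these have $\omega=1$. Therefore

$$\mathcal D(x)\ge\sum_{j<J}r_j^2\sum_i\omega(t_{ji})+\frac n2r_J^2, \tag{11}$$

where the last term is omitted if $J=T+1$.

If stage $T$ is unfinished, then $m_T<1/8$, so $J\le T$ and (c) follows. For (b), use (9). The stages $j<J$ contribute at most $40R$ times the sum in (11). The remaining stages contribute at most $40Rn\,r_J^2\Sigma$. Since $\Sigma\ge1$, (b) follows. ∎

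#### 4.4.4 Proof of Lemma 4

Draw $U$ uniformly at random, independently of the algorithm's seed. Let $p=\lceil n/8\rceil$. The *SFO* calls numbered $(j-1)p+1,\dots,jp$ form *phase $j$*.

**A simulated run.** We maintain a set $\Lambda$ of revealed columns, initially empty. Let $U_\Lambda$ be $U$ with all unrevealed columns replaced by zero.

- At an *SFO* call with index $i$ in phase $j$, reveal $u_{ji}$. Then answer using $U_\Lambda$ in place of $U$.
- At the end of phase $j$, reveal all of stage $j$.
- Answer each *PO* call using $U_\Lambda$ in place of $U$. This subproblem is also strongly convex.

Abort the simulation if the algorithm attempts its $pj_0$-th *SFO* call, or its $(M+1)$-th call of any kind.

Attach a *test point* to each call and to the output. It is $\pi(x)$ for an *SFO* call at $x$, the simulated answer for a *PO* call, and $\pi(\hat x)$ for the output. Each test point has norm at most $2P$ and is determined by the seed and the previously revealed columns.

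The choice of which column to reveal next is determined by the same data. By induction, conditionally on these data, the unrevealed columns form a uniformly random orthonormal family in the orthogonal complement of the revealed ones.

A uniform unit vector in $\mathbb R^m$ has inner product at least $t$ in absolute value with a fixed unit vector with probability at most $2e^{-mt^2/2}$ [20]. Call the run *good* if every test point has inner product less than $\rho$ in absolute value with every column not previously revealed. By a union bound, the run fails to be good with probability at most

$$2nT(M+1)\exp\Big(-\frac{(d-nT)\rho^2}{8P^2}\Big)\le\frac14 .$$

**On a good run, the simulated answers are the true answers.** Consider an *SFO* call $(i,x)$ in phase $j$. Before this call, all earlier stages are revealed, at most $p-1<n/8$ columns of stage $j$ are revealed, and no later column is revealed. Let $\mathcal N$ be the open set of $z$ whose previously unrevealed coordinates are less than $\rho$ in absolute value.

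On $\mathcal N$, those coordinates contribute nothing to any $m_k$. Hence $m_j<1/8$, and $m_k=A_k=0$ for $k>j$. So on $\mathcal N$ the function $\hat f_i$ depends only on the previously revealed coordinates and on $z_{ji}$. For $x'$ near $x$, both $U^\top\pi(x')$ and $U_\Lambda^\top\pi(x')$ lie in $\mathcal N$, and they agree in those coordinates. The true and simulated values and gradients therefore coincide.

Now consider a *PO* call with simulated answer $y$. Since $\phi=0$ on $[-1/W,1/W]$, the true and simulated regularizers agree on a neighborhood of $y$. So $y$ is a local minimizer of the true subproblem. That subproblem is strongly convex by Lemma 2, so $y$ is its unique global minimizer. The returned values agree as well.

By induction, a good simulated run coincides with the true run until it ends or is aborted.

**The output.** By Markov's inequality, the true run makes at least $pj_0$ *SFO* calls with probability at most $1/4$. So with probability at least $1/2$, the simulation is good and reaches the true output without aborting.

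At that time fewer than $n/8$ columns of stage $j_0$ are revealed, and none of any later stage. If $\hat x\in\operatorname{dom}g$, then $\pi(\hat x)=\hat x$, so stages $j_0,\dots,T$ are unfinished. Averaging over $U$ yields a fixed $U$ with the same guarantee. ∎

**Remark 1.** The limit on the proximal step cannot be dropped. Suppose $\ell\le1/8$, and suppose the possibly non-convex subproblem with step $2\gamma$ can be solved globally. Young's inequality shows that the version of $\Gamma(x,v)$ with step $2\gamma$ is at least $\frac\gamma2\mathcal D(x)-\gamma\|v-\nabla f(x)\|^2$. Inserting this into (7) gives Lemma 1 for step $2\gamma$, with the original $\mathcal D$ and with $\alpha=3$. Option (P) then costs $\mathcal O(n+\sqrt nL\Delta/\epsilon)$. So our lower bounds do not apply to a penalty whose global proximal map is known for all steps.

## 5 Online Variant

In the online setting $n$ is unrestricted, and the complexity is the worst case over $n$.

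**Assumption 2.** (*Bounded Variance*) For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$.

**Theorem 2.** (*Online Complexity*) Let Assumptions 1 and 2 hold. There is a universal $C$ such that, if $\Delta\ge C\gamma\epsilon$ and $\sigma^2\ge C\epsilon$, the *SFO* complexity of achieving $\mathbb E\,\mathcal D(\hat x)\le\epsilon$ is

$$\Theta\left(\min\left\{\frac{\sigma^2\Delta}{\gamma\epsilon^2},\ \frac1\eta\Big(\frac{\sigma^2}\epsilon+\frac{\sigma L\Delta}{\epsilon^{3/2}}\Big)\right\}\right).$$

In particular, minibatch proximal SGD is optimal at $\gamma=1/\delta$. The lower bound holds even if the algorithm chooses its indices and every $\|\nabla f_i-\nabla f\|$ is bounded by $\sigma$. Duplicating components makes $n$ as large as desired without helping the algorithm.

### 5.1 Proof of Theorem 2

Write $K=\Delta/(\gamma\epsilon)$ and $\bar\sigma=\sigma/\sqrt\epsilon$. The claimed rate is $\min\{\bar\sigma^2K,\ (\bar\sigma^2+\bar\sigma\ell K)/\eta\}$.

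**Upper bound.** First let $v_k$ average $B=\lceil16\bar\sigma^2\rceil$ fresh gradients, and run $N=\lceil8K\rceil$ steps. Lemma 1 with $\alpha=2$ gives

$$\mathbb E\,\mathcal D(\hat x)\le\frac{4\Delta}{\gamma N}+\frac{8\sigma^2}B\le\epsilon ,$$

at cost $\mathcal O(\bar\sigma^2K)$.

If $\eta>0$, we may instead run option (P) with each full gradient replaced by an average of $B=\lceil192\bar\sigma^2/\eta\rceil$ fresh gradients. Take $b=7\ell\sqrt{B/\eta}$ and $q=b/B<1$. Then (2) and (3) hold with $\nu=\sigma^2/B$ and $\alpha=3/\eta$, and $16\alpha\nu\le\epsilon/4$. For $N=\lceil\max\{8K,1/q\}\rceil$, summing (3) gives

$$\mathbb E\,\mathcal D(\hat x)\le\frac{4\Delta}{\gamma N}+\frac{16\alpha\nu}{qN}+16\alpha\nu\le\epsilon .$$

The cost is $\mathcal O(B+bK)=\mathcal O((\bar\sigma^2+\bar\sigma\ell K)/\eta)$.

**Lower bound.** To control the variance along a long chain, we switch off the noise of completed stages, following Arjevani et al. [11]. For $\theta=1$ and $S=R\sqrt n$, define

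$$H_j=1-\psi\big(8\|(m_j,\dots,m_T)\|\big),\qquad\bar\chi_j=\frac1n\sum_l\chi(t_{jl}),$$

$$\tilde f_i=\hat f-n\sum_{j=1}^TA_jH_j\big(\chi(t_{ji})-\bar\chi_j\big).$$

**Lemma 5.** (*Modified Components*) Replace $\hat f_i$ by $\tilde f_i$ in the hard instance. After enlarging $C_0$, Lemmas 2–4 remain true, and $\|\nabla f_i-\nabla f\|\le C_0n/W$ everywhere for every $T$.

Assume $K\ge200$ and $\bar\sigma^2\ge5C_0^2$. Choose

$$W^2=\max\Big\{1,\min\Big\{\frac1{4\eta},\frac K{200}\Big\}\Big\},\qquad n=\Big\lfloor\frac{\bar\sigma^2W^2}{5C_0^2}\Big\rfloor\ge1 .$$

Scale as before so that $\gamma=1$ and $\epsilon=n/5$. Then $\sigma^2=\bar\sigma^2n/5\ge(C_0n/W)^2$, so the noise bound holds.

First use the original instance with $T=1$, $R=W^2$, and $S$ large enough for $\ell$-smoothness. Since $200W^2\le K$, (6) gives the lower bound

$$\Omega(n)=\Omega\big(\bar\sigma^2\min\{1/\eta,K\}\big).$$

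This completes the proof when $\eta K\le1$.

When $\eta K>1$, we have $n=\Omega(\bar\sigma^2/\eta)$. Use the modified instance with $R=\max\{W^2,\bar\sigma/\ell\}$ and $T=\lfloor K/(200R)\rfloor$. Its smoothness constant is at most $C_0\sqrt n/(WR)\le\bar\sigma/R\le\ell$. If $T\ge1$, then (6) gives $\Omega(nK/R)$. If $T=0$, then $nK/R=\mathcal O(n)$. In both cases the complexity is

$$\Omega\Big(n+\frac{nK}R\Big)=\Omega\Big(\frac{\bar\sigma^2}\eta+\min\Big\{\bar\sigma^2K,\frac{\bar\sigma\ell K}\eta\Big\}\Big),$$

which is at least a constant times the claimed rate. ∎

### 5.2 Proof of Lemma 5

The average of the $\tilde f_i$ is $\hat f$, and $g$ is unchanged. So Lemma 3 still holds.

The map $m\mapsto\psi(8\|m\|)$ has first and second derivatives bounded independently of the dimension. The functions $m_1,\dots,m_T$ depend on disjoint blocks of variables. Hence the Jacobian of $(m_1,\dots,m_T)$ has norm at most $C/S$, and any combination of their Hessians with bounded coefficients has norm at most $C/S^2$. It follows that the $k$-th derivative of $H_j$ is bounded by $CS^{-k}$ for $k=0,1,2$.

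At any point, at most one product $A_jH_j$ is nonzero. Indeed, if $j<j'$ and $A_{j'}\ne0$, then $m_{j'-1}>1/4$, which forces $H_j=0$. Where a product is zero, its derivatives are zero too, because $\psi$ is flat wherever it equals $0$ or $1$.

Therefore $\tilde f_i-\hat f$ has gradient at most $Cn/W$ and Hessian at most $Cn/(WS)$. Composing with $U^\top\pi$ as in Section 4.4.2 gives Lemma 2 and the noise bound.

For Lemma 4, consider the set $\mathcal N$ for a call in phase $j$. On this set $A_k=0$ for $k>j$, and $\|(m_j,\dots,m_T)\|<1/8$, so $H_j=1$. The stage-$j$ terms of $\tilde f_i$ thus add up to $-nA_j\chi(t_{ji})$. All earlier terms depend only on revealed coordinates. So $\tilde f_i$ has the same dependence property on $\mathcal N$ as $\hat f_i$, and the rest of the proof is unchanged. ∎

## 6 Conclusion

We determined the *SFO* complexity of the forward-backward gap for fully non-convex composite problems with a black-box convex proximal oracle, offline and online. As the step size approaches $1/\delta$, the optimal offline dependence on $n$ rises from $\sqrt n$ to $n^{2/3}$. The same happens for the function value under the proximal PL inequality with a large condition number. In that regime SMART+ is optimal. Its estimator is conditionally unbiased, which lets Jensen's inequality replace strong convexity of the subproblem. Online, at step size $1/\delta$, no method improves on the order of minibatch proximal SGD.
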